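# UNDERDETERMINED POLYTOPIC MATRIX FACTORIZATION: A SHORT IDENTIFIABILITY PROOF VIA NULLSPACES AND TANGENT HALF-SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polytopic matrix factorization (PMF) seeks latent vectors in a known polytope from unknown linear mixtures of them. A recent theorem shows that determinant maximization (Det-Max) recovers both factors, up to a symmetry of the polytope, even with fewer measurements than latent components. Its proof builds a linear map on each face span, shows that every competing mixing matrix is locally injective, and glues the local maps together. We prove the same theorem without these three steps. Grouping the samples by the competitor's cell labels shows that the nullspace of the competing source matrix lies in that of the true one. This gives a single change of coordinates for all samples. Pulling back the facet half-spaces then shows that this change preserves the polytope, and one inequality settles the vanishing-regularization limit. The assumptions and conclusions are unchanged, and the only results quoted in the proof are two textbook facts of convex geometry.

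## 1 INTRODUCTION

Polytopic matrix factorization models data as $Y=H_gS_g$, where the mixing matrix $H_g\in\mathbb R^{M\times r}$ is unknown and the columns of $S_g$ lie in a known polytope $\mathcal P$ (Tatli & Erdogan, 2021). When both factors have rank $r$, the identifiability analysis starts from a simple observation. Any other factorization $Y=HS$ satisfies
$$\ker S\subseteq\ker Y=\ker S_g,$$
so $S=BS_g$ for an invertible $B$. Convex geometry then determines $B$.

For $M<r$, the equality $\ker Y=\ker S_g$ fails. Anonymous (2026), hereafter *the source paper*, nevertheless proves identifiability when the samples lie in the linear spans of low-dimensional faces of $\mathcal P$. That proof assembles $B$ from maps defined on the individual spans. These maps go from the true sources to the competing ones, so their compatibility depends on injectivity properties of the unknown competitor $H$. Those properties have to be established first.

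This note shows that the inclusion $\ker S\subseteq\ker S_g$ can still be proved directly. The space $\ker S$ is spanned by vectors that involve only a few cells, and the assumed injectivity of $H_g$ places each such vector in $\ker S_g$. The full proof is in Appendix A.

### 1.1 Related Work

The model, the assumptions and the theorem are due to Anonymous (2026), whose proof is the only earlier one known to us. We keep its division into a structural stage and a Det-Max stage, and its idea of testing relations among a few spans at a time. Its Appendix F.1 also records a matrix form of relation completeness for bases of the spans; we use the analogous form for the competitor's whole source matrix. Generation by short relations originates in the theory of formal arrangements (Falk & Randell, 1987; Brandt & Terao, 1994).

Our pigeonhole step is that of Hillar & Sommer (2015), with the sample count used by Garfinkle & Hillar (2019). Both papers treat coordinate subspaces and finish with a separate lemma in combinatorial matrix theory. The recent sparse uniqueness results of Squires & Ravikumar (2026) and Nelson et al. (2026) concern data distributions and impose injectivity conditions on both dictionaries being compared. Comparing row spaces is standard when the mixing matrix has full column rank (Spielman et al., 2012; Tatli & Erdogan, 2021).

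The Det-Max stage shortens an argument of Tatli & Erdogan (2021). We take from it the comparison of ellipsoid volumes and the reading of sufficient scattering as a tangency condition. Lin et al. (2018) used contact points of the inscribed ellipsoid earlier for simplex models. Our last step is the usual penalty-method comparison with a feasible point, which also underlies Lemma C.1 of the source paper.

### 1.2 Contributions

- **One nullspace inclusion.** It replaces the cellwise maps and their extension (Proposition F.1 and Lemma F.6 of the source paper). The periodicity argument for injectivity of $H$ (Lemma F.5) and the face-lattice argument (Proposition F.2) are no longer needed.
- **Det-Max through half-spaces.** One pullback and a volume comparison replace the fixed-center lemma, the transformation rule for polars, the permutation of polar vertices and the bipolar theorem.
- **One inequality for the regularized limit.** A single comparison with the true factors replaces least-squares profiling and uniform eigenvalue bounds.

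## 2 Background on Polytopic Geometry

Let $\mathcal P\subset\mathbb R^r$ be a full-dimensional polytope. It is the intersection of its *facet half-spaces*, the closed half-spaces that contain $\mathcal P$ and have a facet in their boundary. Its linear automorphism group is $\mathcal A_{\mathcal P}=\{Q\in\mathbb R^{r\times r}:Q\mathcal P=\mathcal P\}$. The polar of a set $X$ about a point $g$ is
$$X^{*,g}=\{u:\langle u,x-g\rangle\le1\text{ for all }x\in X\}.$$

We use two classical facts, on which the source paper also relies.

- **(F1)** Among the ellipsoids contained in $\mathcal P$, exactly one has maximum volume (Barvinok, 2002, Section V.2).
- **(F2)** If $g$ is interior to $\mathcal P$, then $\{x:\langle u,x-g\rangle\le1\}$ is a facet half-space of $\mathcal P$ if and only if $u$ is a vertex of $\mathcal P^{*,g}$ (Ziegler, 1995, Section 2.3).

We write the maximum-volume inscribed ellipsoid as $\mathcal E=\{g+Tv:\|v\|_2\le1\}$, with $T$ symmetric positive definite.

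## 3 Underdetermined PMF on Face-Span Skeletons

The assumptions and results below carry the same numbers as their counterparts in the source paper.

### 3.1 Data Model

Fix $0\le k_0<r$ and put $p=k_0+1$. Let $L_1,\dots,L_J$ be the distinct linear spans of those $k_0$-dimensional faces of $\mathcal P$ whose affine hulls avoid the origin. Each of these *face spans* has dimension $p$. The *skeleton* is the compact set
$$\operatorname{Skel}_{k_0}(\mathcal P)=\bigcup_{a=1}^J(L_a\cap\mathcal P).$$
The data are $Y=H_gS_g$, where $H_g\in\mathbb R^{M\times r}$ and every column of $S_g\in\mathbb R^{r\times N}$ lies in the skeleton.

### 3.2 Feasible Set and Objectives

Call $(H,S)\in\mathbb R^{M\times r}\times\mathbb R^{r\times N}$ *admissible* if every column of $S$ lies in the skeleton, and *feasible* if also $HS=Y$. Put
$$R_S=\tfrac1N SS^\top,\qquad R_E(H,S)=\tfrac1N(Y-HS)(Y-HS)^\top.$$
The *Det-Max problem* maximizes $\frac12\log\det R_S$ over feasible pairs. For a fixed $\lambda>0$ and for $\epsilon>0$, the regularized problem maximizes
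$$K_{\epsilon,\lambda}(H,S)=\frac\lambda2\log\det(R_S+\epsilon I_r)-\frac12\log\det\big(R_E(H,S)+\epsilon I_M\big)\tag{1}$$
over admissible pairs. A sequence of admissible pairs $(H_n,S_n)$ consists of *approximate global maximizers* if
$$K_{\epsilon_n,\lambda}(H_n,S_n)\ge\sup K_{\epsilon_n,\lambda}-\delta_n,\qquad \epsilon_n\downarrow0,\quad\delta_n\to0.\tag{2}$$

### 3.3 Conditions for Joint Identifiability

A *relation* is a tuple $(x_1,\dots,x_J)$ with $x_a\in L_a$ and $\sum_a x_a=0$. Relations are added entry by entry.

**Assumption 3.1 (Relation completeness).** *For some integer $q\ge2$, every relation is a finite sum of relations with at most $q$ nonzero entries each.*

**Assumption 3.2 (Local injectivity).** *The restriction of $H_g$ to any sum of at most $q$ face spans is injective.*

**Assumption 3.3 (Cell population).** *Each $L_a$ contains $J(p-1)+1$ designated columns of $S_g$, any $p$ of which span $L_a$.*

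**Assumption 3.4 (Sufficient scattering).** *The convex hull $\mathcal C$ of the columns of $S_g$ satisfies $\mathcal E\subseteq\mathcal C\subseteq\mathcal P$ and*
$$\mathcal C^{*,g}\cap\partial(\mathcal E^{*,g})=\operatorname{ext}(\mathcal P^{*,g}).\tag{3}$$

The source paper also requires sums of at most $q$ face spans to have dimension at most $M$. This already follows from Assumption 3.2. Note too that $\mathcal E\subseteq\mathcal C$ forces $\operatorname{rank}S_g=r$.

### 3.4 Identifiability

The first stage reduces every feasible pair to a change of coordinates.

**Theorem 3.1 (Face-arrangement ambiguity).** *Let Assumptions 3.1–3.3 hold, and let $\operatorname{rank}S_g=r$. Every feasible pair has the form $(H_gB^{-1},BS_g)$, where $B$ is invertible and permutes the face spans.*

The second stage identifies the changes of coordinates that lose no volume.

**Lemma 3.2 (Det-Max rigidity).** *Let Assumption 3.4 hold. If $B\mathcal C\subseteq\mathcal P$ and $|\det B|\ge1$, then $B\in\mathcal A_{\mathcal P}$.*

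Together they give the main theorem of Anonymous (2026).

**Theorem 3.3 (Det-Max identifiability).** *Let Assumptions 3.1–3.4 hold.*

1. *Every global maximizer of the Det-Max problem equals $(H_gQ^{-1},QS_g)$ for some $Q\in\mathcal A_{\mathcal P}$.*
2. *If $(H_n,S_n)$ satisfies (2), every accumulation point of $(S_n)$ equals $QS_g$ for some $Q\in\mathcal A_{\mathcal P}$.*
3. *If $\mathcal A_{\mathcal P}$ consists of signed permutations, recovery holds up to a signed permutation. For the nonnegative canonical polytopes $\{x\ge0:\|x\|_1\le1\}$ and $[0,1]^r$, it holds up to a permutation.*

## 4 The Canonical Sparse Model

The proof of Theorem 3.1 makes no use of the polytope. It applies to any finite family of distinct $p$-dimensional subspaces whose union contains the true and competing source columns. For coordinate subspaces it gives the deterministic uniqueness theorem of Hillar & Sommer (2015), without their induction on the sparsity level (Appendix B).

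**Corollary 4.1 (Sparse uniqueness).** *Let $1\le p<r$, and let $H_g$ be injective on the set of $p$-sparse vectors. Suppose that the columns of $S_g$ are $p$-sparse and that Assumption 3.3 holds for the $J=\binom rp$ coordinate $p$-subspaces. If $HS=H_gS_g$ and the columns of $S$ are $p$-sparse, then $(H,S)=(H_gB^{-1},BS_g)$, where $B$ is a permutation matrix times an invertible diagonal matrix.*

## 5 Conclusions and Limitations

Underdetermined PMF is identifiable for the same reason as determined PMF: every feasible source matrix has the nullspace of the true one. Relation completeness reduces this statement to vectors involving at most $q$ cells, where $H_g$ is injective.

**Limitations.** The contribution is a proof of a known theorem. It does not reduce the sample count, treat noise or analyze an algorithm. We do not reprove the source paper's auxiliary results that lie outside its main theorem, such as the certificates for cubes and the residual rate in its Lemma C.1.

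## REFERENCES

Anonymous. Underdetermined polytopic matrix factorization: Identifiability via determinant maximization and face-span geometry. Submission to ICLR 2027, 2026.

A. Barvinok. *A Course in Convexity*. American Mathematical Society, 2002.

K. A. Brandt and H. Terao. Free arrangements and relation spaces. *Discrete & Computational Geometry*, 12(1):49–63, 1994.

M. Falk and R. Randell. On the homotopy theory of arrangements. In *Complex Analytic Singularities*, Advanced Studies in Pure Mathematics 8, 1987.

C. J. Garfinkle and C. J. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Transactions on Signal Processing*, 67(23):5884–5892, 2019.

C. J. Hillar and F. T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 61(11):6290–6297, 2015.

C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang. Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. *SIAM Journal on Imaging Sciences*, 2018. arXiv:1708.02883.

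W. Nelson, T. Karaletsos, and F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.

D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. In *Conference on Learning Theory*, 2012.

C. Squires and P. Ravikumar. A unifying framework for unsupervised concept extraction. arXiv:2604.24936, 2026.

G. Tatli and A. T. Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing*, 69:5431–5447, 2021.

G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A Proof of the Identifiability Theorem

**Proof overview.** Section A.1 proves $\ker S\subseteq\ker S_g$, and Section A.2 pulls back the facet half-spaces. Section A.3 applies both to exact maximizers and to regularized limits. Throughout, $\operatorname{ran}$ denotes column space.

### A.1 Proof of the Face-Arrangement Ambiguity Theorem

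Let $(H,S)$ be feasible. Assign each column of $S$ to one face span containing it. Reorder the samples so that
$$S=[\,S_1\ \cdots\ S_J\,],\qquad\operatorname{ran}S_b\subseteq L_b,$$
where empty blocks are allowed for now. Split $S_g=[\,G_1\ \cdots\ G_J\,]$ into the same groups of columns. Then $HS_b=H_gG_b$ for every $b$.

**Each block spans a face span.** Fix $a$. By pigeonhole, some block $G_b$ contains $p$ of the $J(p-1)+1$ designated columns in $L_a$. Hence $L_a\subseteq\operatorname{ran}G_b$, and
$$p=\dim H_gL_a\le\operatorname{rank}(H_gG_b)=\operatorname{rank}(HS_b)\le\operatorname{rank}S_b\le\dim L_b=p.$$
It follows that $\operatorname{ran}S_b=L_b$ and $\operatorname{ran}(H_gG_b)=H_gL_a$.

Each column of $G_b$ therefore has the same image under $H_g$ as some vector of $L_a$. The column lies in some $L_{a'}$, and $H_g$ is injective on $L_a+L_{a'}$, so the column equals that vector. Thus
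$$\operatorname{ran}S_b=L_b,\qquad\operatorname{ran}G_b=L_a.\tag{4}$$
The $J$ distinct spans $L_a$ require $J$ distinct blocks, so every $b$ satisfies (4) for some $a$.

**The nullspace inclusion.** Split $z\in\mathbb R^N$ into the corresponding blocks $z_1,\dots,z_J$, and call $z$ *short* if at most $q$ blocks are nonzero. If $z\in\ker S$ is short, then $S_gz$ lies in a sum of at most $q$ face spans by (4). Since
$$H_gS_gz=HSz=0,$$
Assumption 3.2 gives $S_gz=0$.

Now take any $z\in\ker S$. The tuple $(S_bz_b)_b$ is a relation, so by Assumption 3.1 it is a sum of relations with at most $q$ nonzero entries. Because $\operatorname{ran}S_b=L_b$, the $\ell$-th summand equals $(S_bz^\ell_b)_b$ for some short $z^\ell\in\ker S$, with zero blocks chosen for the zero entries. The remainder $w=z-\sum_\ell z^\ell$ has $S_bw_b=0$ for every $b$, so it is a sum of one-block vectors in $\ker S$. Hence $\ker S$ is spanned by its short vectors, and
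$$\ker S\subseteq\ker S_g.$$

**The change of coordinates.** This inclusion means that $S_g=AS$ for some $A\in\mathbb R^{r\times r}$. Since $S_g$ has rank $r$, the matrix $A$ is invertible. Put $B=A^{-1}$. Then $S=BS_g$, and cancelling $S_g$ in $HBS_g=H_gS_g$ gives $H=H_gB^{-1}$. Finally, $BG_b=S_b$ and (4) show that $B$ permutes the face spans. $\square$

### A.2 Proof of the Det-Max Rigidity Lemma

Call a closed half-space *tangent* if it contains $\mathcal E$ and its boundary meets $\mathcal E$. Tangent half-spaces and facet half-spaces have $g$ in their interiors, so each has the form $D_u=\{x:\langle u,x-g\rangle\le1\}$.

By definition, $D_u\supseteq\mathcal C$ means $u\in\mathcal C^{*,g}$. Since $\max_{x\in\mathcal E}\langle u,x-g\rangle=\|Tu\|_2$, tangency means $\|Tu\|_2=1$, that is, $u\in\partial(\mathcal E^{*,g})$. By (F2), condition (3) therefore says:
$$\text{the tangent half-spaces containing }\mathcal C\text{ are exactly the facet half-spaces of }\mathcal P.\tag{5}$$

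Suppose that $B\mathcal C\subseteq\mathcal P$ and $|\det B|\ge1$. The ellipsoid $B\mathcal E\subseteq B\mathcal C$ lies in $\mathcal P$ and has volume at least that of $\mathcal E$. By (F1), $B\mathcal E=\mathcal E$.

Let $D$ be a facet half-space. It is tangent by (5), so $B^{-1}D$ is tangent too. Also $B^{-1}D\supseteq\mathcal C$, because $B\mathcal C\subseteq\mathcal P\subseteq D$. By (5) again, $B^{-1}D$ is a facet half-space, and hence $B\mathcal P\subseteq D$.

Intersecting over $D$ gives $B\mathcal P\subseteq\mathcal P$. A proper closed subset of $\mathcal P$ has smaller volume than $\mathcal P$, so $|\det B|\ge1$ forces $B\mathcal P=\mathcal P$. $\square$

### A.3 Proof of the Main Theorem

Assumption 3.4 gives $\operatorname{rank}S_g=r$, so $\det R_{S_g}>0$. By Theorem 3.1, a feasible pair $(H,S)$ equals $(H_gB^{-1},BS_g)$. Here $B\mathcal C\subseteq\mathcal P$ by convexity, and $\det R_S=(\det B)^2\det R_{S_g}$. Lemma 3.2 now yields
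$$(H,S)\text{ feasible and }\det R_S\ge\det R_{S_g}\ \Longrightarrow\ (H,S)=(H_gQ^{-1},QS_g)\text{ with }Q\in\mathcal A_{\mathcal P}.\tag{6}$$

**Exact maximizers.** The true pair is feasible, so (6) applies to every global maximizer. This proves part 1.

**Regularized limits.** Pass to a subsequence along which $S_n\to S$. By (2),
$$K_{\epsilon_n,\lambda}(H_n,S_n)\ge K_{\epsilon_n,\lambda}(H_g,S_g)-\delta_n.$$
Substitute (1), note that $R_E(H_g,S_g)=0$, and exponentiate. Using $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$, we obtain
$$1+\frac{\|Y-H_nS_n\|_F^2}{N\epsilon_n}\le\det\!\Big(I_M+\frac{R_E(H_n,S_n)}{\epsilon_n}\Big)\le e^{2\delta_n}\left(\frac{\det(R_{S_n}+\epsilon_nI_r)}{\det(R_{S_g}+\epsilon_nI_r)}\right)^{\lambda}.\tag{7}$$
The right side tends to the finite number $(\det R_S/\det R_{S_g})^\lambda$. The left side is at least $1$, so $\det R_S\ge\det R_{S_g}>0$. The left side is also bounded, so $H_nS_n\to Y$.

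Since $SS^\top$ is invertible, for large $n$ we have
$$H_n=(H_nS_n)S_n^\top(S_nS_n^\top)^{-1}\longrightarrow H:=YS^\top(SS^\top)^{-1}.$$
Thus $HS=\lim H_nS_n=Y$. The skeleton is closed, so $(H,S)$ is feasible, and (6) proves part 2. It also shows that $H_n\to H_gQ^{-1}$ along the same subsequence.

**Residual ambiguity.** The signed-permutation statement follows at once from parts 1 and 2. Each nonnegative canonical polytope generates the cone $\mathbb R^r_+$ and meets its extreme rays in the segments $[0,e_i]$. An automorphism preserves this cone and permutes its extreme rays, so it permutes $e_1,\dots,e_r$. This proves part 3. $\square$

**Remark A.1 (The rank hypothesis).** Theorem 3.3 does not need this remark. The source paper states Theorem 3.1 without a rank hypothesis, and that hypothesis is indeed automatic. A nonzero vertex $v$ is the intersection of the facet hyperplanes through it, so one of them avoids the origin. Any $k_0$-face of that facet containing $v$ spans some $L_a$. By Assumption 3.3, $\operatorname{ran}S_g$ contains every $L_a$. It therefore contains every vertex and equals $\mathbb R^r$.

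## B Proof of the Sparse Uniqueness Corollary

Take $q=2$. Every vector in a sum of two coordinate $p$-subspaces is a difference of $p$-sparse vectors, so Assumption 3.2 holds. Assumption 3.3 gives $\operatorname{rank}S_g=r$.

To check Assumption 3.1, split a relation by coordinates. Its $i$-th part is $(t_ae_i)_a$, where $\sum_at_a=0$ and $t_a=0$ unless $e_i\in L_a$. Fix $a_0$ with $e_i\in L_{a_0}$. This part is the sum, over $a\ne a_0$, of the relations with $t_ae_i$ in position $a$ and $-t_ae_i$ in position $a_0$.

Section A.1 now supplies an invertible $B$ that permutes the coordinate $p$-subspaces. It therefore permutes the lines that are intersections of such subspaces. Since $p<r$, these lines are exactly the coordinate axes, so $B$ has the stated form. $\square$
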